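# A SHORT PROOF OF STRONG SECOND-ORDER STATIONARITY FOR A PENALTY METHOD UNDER A CONSTANT RANK ASSUMPTION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fischer, Haeser and Silveira studied a penalty algorithm for nonlinear programs with twice continuously differentiable data. They proved that an accumulation point is a KKT point whose Lagrangian Hessian is positive semidefinite on the whole critical cone, provided that it satisfies the extended Mangasarian-Fromovitz constraint qualification and a constant rank assumption that includes the gradient of the objective. We give a shorter, self-contained proof of their convergence theorem. A single difference quotient shows that, at any KKT point satisfying this rank assumption, the Lagrangian Hessian maps every critical direction to zero. The conclusion about the critical cone therefore needs no second-order information from the iterates. We also prove, without rank assumptions, that their first sequential optimality condition holds at local minimizers, as is already known, and that their second one holds at strict local minimizers.

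**Keywords:** nonlinear optimization, second-order optimality conditions, constant rank, penalty methods, global convergence

**Mathematics Subject Classification:** *65K10, 90C30, 90C46*

---

## 1 Introduction

Second-order algorithms for constrained optimization usually guarantee nonnegative curvature of the Lagrangian only on a subspace of the critical cone. On the cone itself, this property can fail at limit points of barrier methods [9] and of augmented Lagrangian methods [5]. Fischer, Haeser and Silveira [7] therefore proposed to penalize the equality constraints alone. Their main result [7, Theorem 4.2] has two parts. Feasible accumulation points of their algorithm satisfy a sequential second-order condition. Moreover, under the extended Mangasarian-Fromovitz constraint qualification (MFCQ) and a constant rank assumption on the gradients of the objective and the constraints, accumulation points are Karush-Kuhn-Tucker (KKT) points with nonnegative curvature on the whole critical cone.

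In [7], the second part is deduced from the first. For each critical direction, an index set is chosen, and the technique of [4, Lemma 3.1] is used to approximate the direction from within perturbed critical cones at the iterates. One then passes to the limit in the second-order inequalities. We know of no other proof.

In this paper we show that none of these steps is needed. The gradient of the Lagrangian vanishes at a KKT point, and nearby it lies in a span of gradients whose dimension is constant by assumption. Its derivative thus takes values in the span at the KKT point, and critical directions are orthogonal to that span. This replaces the whole second-order argument, and it yields an equation in place of an inequality. The two remaining ingredients, a substitution and the usual normalization of multipliers, are essentially those of [7]. We give them in full.

Section 2 contains the rank argument and its relation to earlier work. In Section 3 we recall the sequential conditions of [7] and prove the other theorem of that paper [7, Theorem 3.2] without its rank assumption, following an idea of Li, Yamakawa, Fukuda and Yamashita [12]. The convergence theorem is proved in Section 4, which uses only the definitions from Section 3. All proofs rely on calculus and linear algebra alone.

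Throughout, $\|\cdot\|$ is the Euclidean norm, minima and maxima of vectors are componentwise, and the columns of $\nabla h(x)$ and $\nabla g(x)$ are the gradients of the components of $h$ and $g$.

## 2 On Second-Order Conditions under a Rank Assumption

For twice continuously differentiable $f:\mathbb{R}^n\to\mathbb{R}$, $h:\mathbb{R}^n\to\mathbb{R}^m$ and $g:\mathbb{R}^n\to\mathbb{R}^p$, we study the problem

$$\text{Minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\le 0. \tag{NLP}$$

We write $\Omega$ for its feasible set and put

$$A(x):=\{j\mid g_j(x)=0\},\qquad L(x,\lambda,\mu):=f(x)+h(x)^\top\lambda+g(x)^\top\mu .$$

For $x\in\Omega$, the multiplier set and the critical cone are

$$\Lambda(x):=\{(\lambda,\mu)\in\mathbb{R}^m\times\mathbb{R}^p_+\mid \nabla_xL(x,\lambda,\mu)=0,\ \mu_j=0\text{ for } j\notin A(x)\},$$

$$C(x):=\{d\in\mathbb{R}^n\mid \nabla f(x)^\top d\le0,\ \nabla h(x)^\top d=0,\ \nabla g_j(x)^\top d\le0\text{ for } j\in A(x)\}.$$

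A triple $(\bar x,\lambda,\mu)$ with $\bar x\in\Omega$ and $(\lambda,\mu)\in\Lambda(\bar x)$ is a KKT point. It satisfies the *strong second-order necessary condition* if

$$d^\top\nabla^2_{xx}L(\bar x,\lambda,\mu)\,d\ge0\quad\text{for all } d\in C(\bar x). \tag{2.1}$$

By [1], this holds at local minimizers that satisfy the constant rank constraint qualification (CRCQ) of Janin [11]. The rank assumption in the convergence theorem of [7] differs from CRCQ in that it involves the objective. For $J\subseteq\{1,\dots,p\}$, let

$$V_J(y):=\operatorname{span}\big(\{\nabla f(y)\}\cup\{\nabla h_i(y)\}_{i=1}^m\cup\{\nabla g_j(y)\}_{j\in J}\big).$$

**Assumption 2.1** ([7, Assumption 4.1])**.** For each $J\subseteq A(\bar x)$, the dimension of $V_J(y)$ is constant for $y$ near $\bar x$.

The next statement is the core of our proof. It does not require $\bar x$ to be a local minimizer.

**Proposition 2.2.** *Let $(\bar x,\lambda,\mu)$ be a KKT point of* (NLP) *and let $J:=\{j\mid\mu_j>0\}$. Suppose that $\dim V_J(y)$ is constant for $y$ near $\bar x$, as is the case under Assumption 2.1. Then*

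$$\nabla^2_{xx}L(\bar x,\lambda,\mu)\,d=0\quad\text{for all } d\in C(\bar x). \tag{2.2}$$

*Proof.* Put $H:=\nabla^2_{xx}L(\bar x,\lambda,\mu)$ and fix $v\in\mathbb{R}^n$. Among $f$, the $h_i$, and the $g_j$ with $j\in J$, choose functions $\varphi_1,\dots,\varphi_q$ whose gradients at $\bar x$ form a basis of $V_J(\bar x)$, where $q=0$ is allowed. For small $t>0$, the $q+1$ vectors

$$\nabla\varphi_1(\bar x+tv),\ \dots,\ \nabla\varphi_q(\bar x+tv),\ \ \tfrac1t\nabla_xL(\bar x+tv,\lambda,\mu)$$

lie in the $q$-dimensional space $V_J(\bar x+tv)$, so they are linearly dependent. Since $\nabla_xL(\bar x,\lambda,\mu)=0$, they converge to $\nabla\varphi_1(\bar x),\dots,\nabla\varphi_q(\bar x),Hv$ as $t\searrow0$. Linear dependence persists in the limit, hence $Hv\in V_J(\bar x)$.

For $d\in C(\bar x)$, we have $\nabla h(\bar x)^\top d=0$ and

$$0=\nabla_xL(\bar x,\lambda,\mu)^\top d=\nabla f(\bar x)^\top d+\sum_{j\in J}\mu_j\nabla g_j(\bar x)^\top d .$$

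No term on the right is positive, so all of them vanish. Thus $d$ is orthogonal to $V_J(\bar x)$, and $v^\top Hd=d^\top Hv=0$. As $v$ was arbitrary, $Hd=0$. □

The closest earlier results concern linear dependencies among *constraint* gradients. Under CRCQ, the quadratic form in (2.1) is known to be independent of the multiplier; see [8] and the extended version of [6]. More recently, [2, Lemma 3.6] showed under a weaker rank condition that certain such dependencies give combinations of Hessians whose quadratic form vanishes on the linearized cone. That proof uses curves obtained from the constant rank theorem. The linear algebra above is also familiar, as it underlies the description of the tangent spaces to the set of matrices of a given rank [10, Lecture 14]. Our observation is that, under Assumption 2.1, the KKT equation is itself a dependency within a family of constant rank. To our knowledge, its consequence for the algorithm of [7] has not been noted.

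## 3 Strong Sequential Optimality Conditions without a Rank Assumption

Sequential optimality conditions [3] describe a point through approximately stationary sequences that converge to it. Those of [7] use the cones

$$C_1(y,x,\mu):=\left\{d\in\mathbb{R}^n\ \middle|\ \begin{array}{l}\nabla h(y)^\top d=0,\\ \nabla g_j(y)^\top d\le0\ \text{ for } j\in A(x)\text{ with }\mu_j=0,\\ \nabla g_j(y)^\top d=0\ \text{ for } j\in A(x)\text{ with }\mu_j>0\end{array}\right\}$$

and

$$C_2(y,x):=\{d\in\mathbb{R}^n\mid\nabla f(y)^\top d=0,\ \nabla h(y)^\top d=0,\ \nabla g_j(y)^\top d\le0\text{ for } j\in A(x)\}.$$

**Definition 3.1** ([7, Definition 3.1])**.** The *$C_1$-SAKKT2 condition* holds at $\bar x$ if there are $(x^k,\lambda^k,\mu^k)\in\mathbb{R}^n\times\mathbb{R}^m\times\mathbb{R}^p_+$ with $x^k\to\bar x$, and positive numbers $\varepsilon_k\searrow0$, such that

$$\|\nabla_xL(x^k,\lambda^k,\mu^k)\|,\ \ \|h(x^k)\|,\ \ \|\max\{0,g(x^k)\}\|,\ \ \|\min\{\mu^k,-g(x^k)\}\|\ \le\ \varepsilon_k \tag{3.1}$$

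and

$$d^\top\nabla^2_{xx}L(x^k,\lambda^k,\mu^k)\,d\ge-\varepsilon_k\|d\|^2 \tag{3.2}$$

for all $d\in C_1(x^k,\bar x,\mu^k)$. The *$C_2$-SAKKT2 condition* asks instead that (3.2) hold for all $d\in C_2(x^k,\bar x)$.

It suffices to verify these inequalities for large $k$ and with any tolerances $\varepsilon_k\ge0$ tending to zero, since $\varepsilon_k$ can be replaced by $2^{-k}+\sup_{\ell\ge k}\varepsilon_\ell$.

In [7, Theorem 3.2], the following result is derived from [1] under a constant rank assumption on the inequality constraints. For $C_1$, that assumption was removed in [12, Theorems 3.2 and 3.4] by means of a twice continuously differentiable penalty function. We use the same device and add one line to cover $C_2$, which is not treated in [12].

**Theorem 3.2.** *Every local minimizer of* (NLP) *satisfies the $C_1$-SAKKT2 condition. Every strict local minimizer also satisfies the $C_2$-SAKKT2 condition.*

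*Proof.* Suppose first that $\bar x$ is a strict local minimizer. Let $B$ be a closed ball centered at $\bar x$ such that $\bar x$ is the only minimizer of $f$ on $\Omega\cap B$. With $g_j^+:=\max\{0,g_j\}$, let $x^k$ minimize the twice continuously differentiable function

$$P_k(x):=f(x)+\frac k2\|h(x)\|^2+\frac k3\sum_{j=1}^p g_j^+(x)^3$$

over $B$. Since $P_k(x^k)\le f(\bar x)$ and $f$ is bounded on $B$, every accumulation point of $\{x^k\}$ is feasible and has objective value at most $f(\bar x)$. Hence $x^k\to\bar x$.

Set $\lambda^k:=kh(x^k)$ and $\mu_j^k:=k\,g_j^+(x^k)^2$. For large $k$, the point $x^k$ is interior to $B$, and

$$J_k:=\{j\mid\mu_j^k>0\}=\{j\mid g_j(x^k)>0\}\subseteq A(\bar x).$$

The optimality conditions for unconstrained minimization of $P_k$ give $\nabla_xL(x^k,\lambda^k,\mu^k)=0$ and, for all $d\in\mathbb{R}^n$,

$$d^\top\nabla^2_{xx}L(x^k,\lambda^k,\mu^k)\,d+k\|\nabla h(x^k)^\top d\|^2+2k\sum_{j\in J_k}g_j(x^k)\big(\nabla g_j(x^k)^\top d\big)^2\ge0 .$$

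The last two terms vanish on $C_1(x^k,\bar x,\mu^k)$ by the definition of this cone. They also vanish for $d\in C_2(x^k,\bar x)$, because then

$$0=\nabla_xL(x^k,\lambda^k,\mu^k)^\top d=\sum_{j\in J_k}\mu_j^k\nabla g_j(x^k)^\top d$$

is a sum of nonpositive terms. So (3.2) holds on both cones. Moreover, $\min\{\mu_j^k,-g_j(x^k)\}=-g_j^+(x^k)$, and thus all quantities on the left of (3.1) tend to zero. Both conditions follow.

An arbitrary local minimizer $\bar x$ becomes strict when $\|x-\bar x\|^4$ is added to $f$. The gradient and the Hessian of this term tend to zero as $x\to\bar x$, and $C_1$ does not involve the objective. Hence the $C_1$-SAKKT2 condition carries over from the modified problem to (NLP). □

## 4 Limit Points of the Penalty Algorithm

For $\rho>0$, let $F_\rho(x):=f(x)+\frac\rho2\|h(x)\|^2$. The algorithm of [7] computes approximate second-order stationary points for the minimization of $F_\rho$ subject to $g(x)\le0$. More precisely, $(x,\mu)\in\mathbb{R}^n\times\mathbb{R}^p_+$ solves the system $KKT(\rho,\varepsilon)$ if

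$$\|\nabla F_\rho(x)+\nabla g(x)\mu\|\le\varepsilon, \tag{4.1}$$

$$\|\max\{0,g(x)\}\|\le\varepsilon,\qquad\|\min\{\mu,-g(x)\}\|\le\varepsilon, \tag{4.2}$$

$$d^\top\Big(\nabla^2F_\rho(x)+\sum_{j=1}^p\mu_j\nabla^2g_j(x)\Big)d\ge-\varepsilon\|d\|^2\quad\text{for all } d\in C_\rho(x), \tag{4.3}$$

where

$$C_\rho(x):=\{d\in\mathbb{R}^n\mid\nabla F_\rho(x)^\top d=0,\ \nabla g_j(x)^\top d\le0\text{ for } j\in A(x)\}.$$

**Algorithm 1** ([7])**.** Choose positive sequences $\varepsilon_k\searrow0$ and $\rho_k\to\infty$. For $k=0,1,2,\dots$, find a solution $(x^k,\mu^k)$ of $KKT(\rho_k,\varepsilon_k)$.

The *extended MFCQ* holds at a possibly infeasible point $\bar x$ if the columns of $\nabla h(\bar x)$ are linearly independent and some $z\in\mathbb{R}^n$ satisfies $\nabla h(\bar x)^\top z=0$ and $\nabla g_j(\bar x)^\top z<0$ for all $j\in A(\bar x)$.

We can now prove [7, Theorem 4.2]. The hypotheses are unchanged, while part b) has a stronger conclusion than the original, which asserts (2.1) for some multiplier.

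**Theorem 4.1.** *Suppose that Algorithm 1 generates an infinite sequence $\{(x^k,\mu^k)\}$ and that $\bar x$ is an accumulation point of $\{x^k\}$.*

*a) If $h(\bar x)=0$, then the $C_2$-SAKKT2 condition holds at $\bar x$.*

*b) If the extended MFCQ and Assumption 2.1 hold at $\bar x$, then $\bar x\in\Omega$ and $\Lambda(\bar x)\ne\emptyset$, and every $(\lambda,\mu)\in\Lambda(\bar x)$ satisfies (2.2) and hence (2.1). This remains true if (4.3) is omitted from the algorithm.*

*Proof.* Pass to a subsequence with $x^k\to\bar x$ and set $\lambda^k:=\rho_kh(x^k)$. Then $\nabla F_{\rho_k}(x^k)=\nabla f(x^k)+\nabla h(x^k)\lambda^k$, so (4.1) reads

$$\|\nabla_xL(x^k,\lambda^k,\mu^k)\|\le\varepsilon_k. \tag{4.4}$$

a) By (4.2), (4.4) and $h(\bar x)=0$, the quantities on the left of (3.1) tend to zero. For large $k$, continuity gives $A(x^k)\subseteq A(\bar x)$, and therefore $C_2(x^k,\bar x)\subseteq C_{\rho_k}(x^k)$. The matrix in (4.3) equals

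$$\nabla^2_{xx}L(x^k,\lambda^k,\mu^k)+\rho_k\nabla h(x^k)\nabla h(x^k)^\top,$$

and its second summand vanishes on $C_2(x^k,\bar x)$. Thus (4.3) yields (3.2) on this cone.

b) From (4.2) we get $g(\bar x)\le0$, and $\mu_j^k\to0$ for $j\notin A(\bar x)$. Let $s_k:=\|(1,\lambda^k,\mu^k)\|\ge1$. Along a further subsequence, $(1,\lambda^k,\mu^k)/s_k$ converges to a unit vector $(r,\alpha,\beta)$ with $r\ge0$, $\beta\ge0$, and $\beta_j=0$ for $j\notin A(\bar x)$. Dividing (4.4) by $s_k$ and taking the limit gives

$$r\nabla f(\bar x)+\nabla h(\bar x)\alpha+\nabla g(\bar x)\beta=0 .$$

If $r=0$, the inner product with the vector $z$ from the extended MFCQ shows that $\beta=0$, and linear independence then gives $\alpha=0$. This is impossible, so $r>0$ and $(\lambda^k,\mu^k)\to(\alpha,\beta)/r$. Consequently, $h(\bar x)=\lim\lambda^k/\rho_k=0$, so that $\bar x\in\Omega$ and $(\alpha,\beta)/r\in\Lambda(\bar x)$. Proposition 2.2 gives (2.2) for every multiplier. Condition (4.3) was not used. □

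This proof also shows how restrictive Assumption 2.1 is. At a KKT point that satisfies it, condition (2.1) holds no matter which method produced the point. By (2.2), however, the Hessian of the Lagrangian cannot be positive definite on $C(\bar x)$ unless $C(\bar x)=\{0\}$. There is no conflict with the counterexample of [5, 9], where a nonzero quadratic form is minimized subject to $x\ge0$. In that problem, $\dim V_\emptyset(y)$ is zero at the limit point $\bar x=0$ and one at points arbitrarily close to it, so Assumption 2.1 fails.

It is pointed out in [7] that part b) needs its rank assumption. Our last example shows that this remains so under linear independence of the active constraint gradients, even when (4.3) is enforced.

**Example 4.2.** Consider the one-dimensional problem

$$\text{Minimize } -\tfrac12x^2\quad\text{subject to}\quad -x\le0 .$$

The pair $(x^k,\mu^k):=(\varepsilon_k,0)$ satisfies (4.1) and (4.2). It also satisfies (4.3), because $F_{\rho_k}'(x^k)\ne0$ gives $C_{\rho_k}(x^k)=\{0\}$. Algorithm 1 may therefore converge to $\bar x=0$, where the constraint gradient is nonzero. The only multiplier there is $\mu=0$, the critical cone is $[0,\infty)$, and the Hessian of the Lagrangian is $-1$. Hence (2.1) fails.

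## References

[1] R. Andreani, C.E. Echagüe and M.L. Schuverdt, Constant-rank condition and second-order constraint qualification, *J. Optim. Theory Appl.* 146 (2010) 255–266.

[2] R. Andreani, G. Haeser, M. da Rosa and T.P. Silveira, Directional rank conditions and multiplier-independent second-order optimality in nonlinear programming, arXiv:2612.11373 (2026).

[3] R. Andreani, G. Haeser and J.M. Martínez, On sequential optimality conditions for smooth constrained optimization, *Optimization* 60 (2011) 627–641.

[4] R. Andreani, J.M. Martínez and M.L. Schuverdt, On second-order optimality conditions for nonlinear programming, *Optimization* 56 (2007) 529–542.

[5] R. Andreani and L.D. Secchin, A note on the convergence of an augmented Lagrangian algorithm to second-order stationary points, *Proceeding Series of the Brazilian Society of Computational and Applied Mathematics* 6:1 (2018) 1–7.

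[6] R. Behling, G. Haeser, A. Ramos and D.S. Viana, On a conjecture in second-order optimality conditions, *J. Optim. Theory Appl.* 176 (2018) 625–633. Extended version at arXiv:1706.07833.

[7] A. Fischer, G. Haeser and T.P. Silveira, On achieving strong necessary second-order properties in nonlinear programming, *Pac. J. Optim.* 20:4 (2024). Statement numbers refer to the preprint of September 29, 2023.

[8] H. Gfrerer and B.S. Mordukhovich, Complete characterizations of tilt stability in nonlinear programming under weakest qualification conditions, *SIAM J. Optim.* 25 (2015) 2081–2119.

[9] N.I.M. Gould and P.L. Toint, A note on the convergence of barrier algorithms to second-order necessary points, *Math. Program.* 85 (1999) 433–438.

[10] J. Harris, *Algebraic Geometry: A First Course*, Springer, New York, 1992.

[11] R. Janin, Directional derivative of the marginal function in nonlinear programming, *Mathematical Programming Study* 21 (1984) 110–126.

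[12] H. Li, Y. Yamakawa, E.H. Fukuda and N. Yamashita, A strong second-order sequential optimality condition for nonlinear programming problems, arXiv:2503.01430 (2025).
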